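\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\title{First-Price Auctions between Mean-Based Agents: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kolumbus and Nisan proved that if two mean-based regret-minimizing agents play a repeated first-price auction and their dynamics converge, then the outcome is essentially that of a second-price auction. We give a short, self-contained proof that uses no coarse correlated equilibria, no concentration bounds, and no regret assumption. A counting version of the argument then shows that the convergence assumption can be removed from their theorem, as they conjectured.
\end{abstract}

\section{Introduction}

Two users with values $v\ge w$ compete for an item in a long sequence of first-price auctions, and each leaves the bidding to a learning agent. Who wins, and at what price? One expects the agents to outbid each other until the low player can no longer follow, so that the high player wins and pays about $w$. The users would then in effect face a second-price auction, and would have essentially nothing to gain by misreporting their values to their agents.

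Regret minimization does not justify this expectation, since the auction has coarse correlated equilibria with much lower revenue \cite{FLN}. The main first-price result of Kolumbus and Nisan \cite[Theorem 2]{KN} is that the expectation is correct when the dynamics converge and the regret-minimizing agents are also \emph{mean-based} \cite{BMSW}. Such agents, which include multiplicative weights and follow the perturbed leader, rarely use a bid whose cumulative performance is far from the best. This theorem is our subject. The results of \cite{KN} on other auction formats are independent of it.

\subsection{Convergent Dynamics}

We prove the theorem in the following quantitative form, which does not assume regret minimization. Formal definitions appear in Section~\ref{sec:prelim}.

\begin{theorem}\label{thm:main}
Let two mean-based agents with values $v\ge w$ play a repeated first-price auction on an $\epsilon$-grid, and suppose that the dynamics converge to a distribution $\mathbf p$. Under $\mathbf p$, the high player's bid and the price always lie in $[w-2\epsilon,\,w+\epsilon]$. If $v>w$, the high player wins with probability at least $1-\epsilon/(v-w)$.
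\end{theorem}

Winning frequencies and average payments are linear in the empirical distribution, so they converge to their values under $\mathbf p$. Thus the high player pays the second price up to $O(\epsilon)$, and wins with probability tending to $1$ as $\epsilon/(v-w)\to0$. This is the conclusion proved in \cite{KN}. A remark in Section~\ref{sec:fp} shows that the term $\epsilon/(v-w)$ cannot be avoided.

The original proof introduces ``co-undominated'' coarse correlated equilibria, shows by a concentration argument that the limit is one, and analyzes these equilibria in three cases for $v=w$ and four cases for $v>w$. We look instead at the two marginals of $\mathbf p$. An expectation bound shows that they are best replies to each other, and one inequality, applied to the high player's lowest bid, then covers all $v\ge w$.

\subsection{Arbitrary Dynamics}

Kolumbus and Nisan conjectured that convergence need not be assumed, at least for multiplicative weights. Our inequality has some slack, and this lets us prove the conjecture for all mean-based regret-minimizing agents.

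\begin{theorem}\label{thm:general}
Let two mean-based agents with values $v\ge w$ play $T$ first-price auctions on an $\epsilon$-grid. With probability tending to $1$ as $T\to\infty$, the high player's bid and the price lie in $[w-2\epsilon,\,w+\epsilon]$ in all but $o(T)$ rounds. If $v>w$ and the high player's agent is also regret-minimizing, then with probability tending to $1$ his winning frequency is at least $1-\frac{3\epsilon}{v-w+2\epsilon}-o(1)$.
\end{theorem}

The proof of Theorem~\ref{thm:main} is complete by the end of Section~\ref{sec:fp}. Section~\ref{sec:general} is needed only for Theorem~\ref{thm:general}.

\section{Further Related Work}

It is classical that if the empirical marginals of fictitious play converge, then they form a Nash equilibrium \cite[Chapter 2]{FL}; see \cite{HSV} for the related link between replicator and best-reply dynamics. Lemma~\ref{lem:limit} is this classical argument, carried out for mean-based agents. Examining the lowest bid in the support is also standard, and is done in both \cite{FLN} and \cite{KN}.

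Eliminating first-price bids from the bottom up goes back to the study of fictitious play by Hon-Snir, Monderer, and Sela \cite{HMS}. The work closest to Theorem~\ref{thm:general} is that of Deng, Hu, Lin, and Zheng \cite{DHLZ}. Using a time-partitioning technique from \cite{FGLMS}, they prove convergence of mean-based agents when at least two bidders share the highest value. More generally, mean-based agents learn to avoid iteratively strictly dominated actions \cite{BDO,NZ}. That principle does not suffice when $v>w$. Every bid of the low player is a best reply to $w$, and every bid $b\in[\epsilon,w]$ of the high player is a best reply to $b-\epsilon$, so all these bids survive.

Ahunbay, Zheng, and Lin \cite{AZL} recently obtained the second-price outcome without a convergence assumption for online gradient ascent, which is not mean-based. They also eliminate bids iteratively, by means of cubic potential functions. We know of no earlier proof of Theorem~\ref{thm:general} for $v>w$.

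\section{Preliminaries}\label{sec:prelim}

We use the model of \cite{KN} and measure money in units of $\epsilon$, so that $v\ge w$ are integers. In round $t=1,\dots,T$, the high player (player $1$) bids $x_t\in\{0,\dots,v\}$ and the low player (player $2$) bids $y_t\in\{0,\dots,w\}$. The higher bidder wins and pays his bid. Ties are broken by a fair coin and count as half a win. If player $i$ has value $z$ and bids $b$ against $c$, his utility $u_i(b,c)$ is thus $z-b$, $(z-b)/2$, or $0$, according as $b>c$, $b=c$, or $b<c$. We extend $u_i$ linearly to distributions of the opposing bid.

The \emph{score} $S_{i,t}(b)$ is the total utility that the bid $b$ would have given player $i$ against the opponent's bids in rounds $1,\dots,t-1$. A bid is \emph{$D$-best} in round $t$ if its score is within $D$ of that player's highest score.

\begin{definition}[\cite{BMSW}]
An agent, given by one algorithm for each horizon $T$, is \emph{mean-based} if there is $\gamma=\gamma(T)\to0$ such that, whenever a bid is not $\gamma T$-best, the agent places it with probability at most $\gamma$.\footnote{Enlarging $\gamma$ preserves this property, so we use one $\gamma$ for both agents. For the same reason, neither the change of units nor including round $t$ in the score affects the definition.}
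\end{definition}

\begin{definition}[\cite{KN}]
Let $\mathbf p_t$ be the empirical distribution of the first $t$ bid pairs. The dynamics \emph{converge to} $\mathbf p$ if, for each $\delta>0$ and all large $T$, with probability at least $1-\delta$ we have $\|\mathbf p_t-\mathbf p\|_1<\delta$ for all $\delta T<t\le T$.
\end{definition}

The \emph{regret} $R_i$ is $\max_b S_{i,T+1}(b)$ minus the total utility of player $i$. His agent is \emph{regret-minimizing} if $R_i/T\to0$ almost surely.

We use two facts about a single auction. Both hold for either player $i$, whose value we denote by $z$.
\begin{itemize}
\item[(A)] If $b\le a\le c$ and $a\le z-3$, then $u_i(b,c)\le\frac34\,u_i(a+1,c)$.
\item[(B)] If $w-1\le b<z$ and $c<w$, then $u_i(b,c)\ge\frac12$.
\end{itemize}
In (A), the left side is zero unless $b=a=c$. In that case the inequality reads $\frac12(z-a)\le\frac34(z-a-1)$, which is equivalent to $z-a\ge3$. In (B), the bid $b$ wins or ties, and $z-b\ge1$.

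\section{Limits of Mean-Based Dynamics}

\begin{lemma}\label{lem:limit}
Suppose that the dynamics of two mean-based agents converge to $\mathbf p$, with marginal $\mu$ for player $1$ and $\nu$ for player $2$. Then every bid in the support of $\mu$ is a best reply to $\nu$, and vice versa.
\end{lemma}

\begin{proof}
Suppose that $u_1(x',\nu)-u_1(x,\nu)>g>0$. Let $\delta>0$ be small enough that this inequality persists for the marginal of every distribution within $\delta$ of $\mathbf p$. For large $T$ and $\delta T<t<T$, with probability at least $1-\delta$,
\[
S_{1,t+1}(x')-S_{1,t+1}(x)>gt>g\delta T>\gamma T .
\]
The mean-based property therefore gives $\Pr[x_{t+1}=x]\le\delta+\gamma$. Allowing for the first $\delta T+1$ rounds, the expected frequency of $x$ is at most $2\delta+\gamma+1/T$. This expected frequency tends to $\mu(x)$, and $\delta$ is arbitrarily small, so $\mu(x)=0$. The same argument applies to player $2$.
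\end{proof}

\section{First-Price Auctions}\label{sec:fp}

\begin{proof}(Theorem~\ref{thm:main}):
Let $\mu,\nu$ be as in Lemma~\ref{lem:limit}. The bid $w+1$ always wins, so no higher bid is in the support of $\mu$. Let $a$ be the lowest bid in this support, and suppose that $a<\min(w,v-2)$.

By (B), the bid $w-1$ gives the low player positive utility against $\mu$. Hence so does every bid in the support of $\nu$, and this support must lie in $[a,w-1]$. Now apply (B) and (A) to the high player, for whom $a$ is a best reply:
\[
\tfrac12\;\le\;u_1(w-1,\nu)\;\le\;u_1(a,\nu)\;\le\;\tfrac34\,u_1(a+1,\nu)\;\le\;\tfrac34\,u_1(a,\nu).
\]
This is impossible, so $a\ge\min(w,v-2)\ge w-2$. The high player's bid thus lies in $[w-2,w+1]$. So does the price, since the low player bids at most $w$.

The bound on the winning probability is trivial for $v=w+1$. For $v\ge w+2$ we have shown that $a\ge w$, so the high player can lose only in a tie at $w$. If such a tie has positive probability, then $w$ is a best reply to $\nu$, and comparing it with $w+1$ gives
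\[
(v-w)\bigl(1-\nu(w)/2\bigr)\ge v-w-1 .
\]
He therefore loses with probability at most $\nu(w)/2\le1/(v-w)$.
\end{proof}

\noindent
Remark: The last bound is attained when $w\ge1$ and $v\ge w+2$, even by regret-minimizing agents. Let the high player always bid $w$. In each block of $v-w$ rounds, let the low player bid $w$ twice and $w-1$ otherwise. Along this schedule, the regrets and the distances of the chosen bids from the highest scores are bounded independently of $T$, and the high player loses a fraction $1/(v-w)$ of the auctions. As in the schedule construction described in \cite{KN}, each agent switches to multiplicative weights (here computed from the full history) if the other deviates.

\section{Dynamics without Convergence}\label{sec:general}

Without a limit there is no lowest bid in the support, so we remove the low bids one at a time. The following deterministic lemma removes one. The idea is that the low player stays out of the range $(a,w)$ only as long as he has seen few bids below $w$. Once he bids inside this range, the high player's bid $a$ stops earning. Constants in $O(\cdot)$ depend only on the integers $v$ and $w$.

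\begin{lemma}\label{lem:count}
Let $0\le a\le w-3$ and $D\ge1$. In any sequence of bid pairs, call round $t$ \emph{ordinary} if both bids are $D$-best and $x_t\ge a$. If at most $D$ rounds are not ordinary, then $x_t=a$ in only $O(D)$ rounds.
\end{lemma}

\begin{proof}
Add a round $0$ with $x_0=y_0=w$ that does not count toward the scores. All scores in this round are zero, so it is ordinary. Let $\tau$ be the last ordinary round with $y_\tau\le a$ or $y_\tau=w$. Let $s$ be the last ordinary round with $s\le\tau$ and $x_s\ge w$.

\medskip\noindent
\emph{Claim 1}: Only $O(D)$ rounds before $\tau$ have $x_t<w$. In particular, $\tau-s=O(D)$.

\smallskip\noindent
\emph{Proof}: Let $M$ be the low player's highest score in round $\tau$. In an ordinary round, the bid $y_\tau$ earns at most $3/4$ of what $a+1$ earns. This is (A) if $y_\tau\le a$, and is trivial if $y_\tau=w$. In any other round it earns at most $w$. Hence
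\[
M-D\;\le\;S_{2,\tau}(y_\tau)\;\le\;\tfrac34M+wD,
\]
and so $M\le4(w+1)D$. By (B), each round with $x_t<w$ adds at least $1/2$ to the low player's score for $w-1$, so at most $2M$ such rounds precede $\tau$. Every ordinary round strictly between $s$ and $\tau$ is of this kind, so $\tau-s\le2M+D+1$.

\medskip\noindent
\emph{Claim 2}: If $x_t=a$ in an ordinary round $t\ge s$, then $t-s=O(D)$.

\smallskip\noindent
\emph{Proof}: Let $b=\min(x_s,v-1)$, so that $w-1\le b<v$. The bid $b$ is $D$-best in round $s$, because $x_s$ is $D$-best and the bid $v$ has the lowest possible score, zero. By Claim 1 and the choice of $\tau$, the low player bids strictly between $a$ and $w$ in all but $O(D)$ rounds from $s$ onward. In these rounds the high player's bid $a$ earns nothing, while $b$ earns at least $1/2$ by (B). In each remaining round $a$ earns at most $v$. Since $a$ is $D$-best in round $t$,
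\[
D\;\ge\;S_{1,t}(b)-S_{1,t}(a)\;\ge\;\tfrac12(t-s)-O(D).
\]

\smallskip
The bid $a$ is thus placed in $O(D)$ rounds before $s$ by Claim 1, in $O(D)$ ordinary rounds from $s$ onward by Claim 2, and in at most $D$ other rounds.
\end{proof}

\begin{proof}(Theorem~\ref{thm:general}):
Let $K$ be the number of rounds in which some player's bid is not $\gamma T$-best, and put $D=1+\gamma T+K$. Summing the mean-based bound over bids and rounds gives $\mathbb E[K]\le(v+w+2)\gamma T$, so $\mathbb E[D]=o(T)$.

On every realization, the hypothesis of Lemma~\ref{lem:count} holds for $a=0$. Whenever it holds for some $a\le w-3$, the lemma shows that it also holds for $a+1$, with $D$ multiplied by a constant. By induction, $x_t\ge w-2$ in all but $O(D)$ rounds. A bid above $w+1$ falls behind $w+1$ by at least $1$ per round, so it can be $D$-best only in the first $D+1$ rounds. The number $N$ of rounds with $x_t\notin[w-2,w+1]$ is therefore $O(D)$, and $N/T\to0$ in probability by Markov's inequality. In all other rounds the price lies in $[w-2,w+1]$ as well.

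Finally, let $v>w$ and let $W$ be the number of wins of the high player. His total utility is at most $(v-w+2)W+vN$, whereas the fixed bid $w+1$ would earn $(v-w-1)T$. Hence
\[
\frac WT\;\ge\;1-\frac{3}{v-w+2}-\frac{vN+R_1}{(v-w+2)\,T},
\]
and the last term tends to zero in probability if his agent is regret-minimizing.
\end{proof}

\noindent
Remark: The proof gives $\mathbb E[N]=O(1+\gamma T)$. The constant it yields grows at least exponentially with the number of bid levels below $w$, so it does not give a practical rate on fine grids.

\begin{thebibliography}{99}

\bibitem{AZL}
Ahunbay, M.\c{S}., Zheng, W., Lin, T.: Gradient dynamics in first-price auctions: Iterative strategy elimination via cubic potentials. arXiv:2606.05108 (2026)

\bibitem{BDO}
Bichler, M., Durmann, J., Oberlechner, M.: Online optimization algorithms in repeated price competition: Equilibrium learning and algorithmic collusion. arXiv:2412.15707 (2024)

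\bibitem{BMSW}
Braverman, M., Mao, J., Schneider, J., Weinberg, S.M.: Selling to a no-regret buyer. In: ACM Conference on Economics and Computation (2018)

\bibitem{DHLZ}
Deng, X., Hu, X., Lin, T., Zheng, W.: Nash convergence of mean-based learning algorithms in first price auctions. In: ACM Web Conference (2022). arXiv:2110.03906

\bibitem{FLN}
Feldman, M., Lucier, B., Nisan, N.: Correlated and coarse equilibria of single-item auctions. In: Web and Internet Economics (2016). arXiv:1601.07702

\bibitem{FGLMS}
Feng, Z., Guruganesh, G., Liaw, C., Mehta, A., Sethi, A.: Convergence analysis of no-regret bidding algorithms in repeated auctions. In: AAAI Conference on Artificial Intelligence (2021). arXiv:2009.06136

\bibitem{FL}
Fudenberg, D., Levine, D.K.: The Theory of Learning in Games. MIT Press (1998)

\bibitem{HSV}
Hofbauer, J., Sorin, S., Viossat, Y.: Time average replicator and best-reply dynamics. Mathematics of Operations Research 34(2), 263--269 (2009)

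\bibitem{HMS}
Hon-Snir, S., Monderer, D., Sela, A.: A learning approach to auctions. Journal of Economic Theory 82(1), 65--88 (1998)

\bibitem{KN}
Kolumbus, Y., Nisan, N.: Auctions between regret-minimizing agents. In: ACM Web Conference (2022). arXiv:2110.11855

\bibitem{NZ}
Nisan, N., Zerah, E.: Domination-avoiding learning agents cannot collude. arXiv:2606.01275 (2026)

\end{thebibliography}

\end{document}
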